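# The Exact Minimax Power of Conditional Distribution Equality Tests with Accurate Black-Box Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generator-based tests of conditional distribution equality use two resources, observations and generator calls. With $n$ observations and $O(n)$ calls, the test of Jin, Zhang, Yang and Shao detects an expected conditional maximum mean discrepancy of order $n^{-1/4}$. We determine how far this can be improved by tests that request $N$ independent draws adaptively. Suppose that the kernel is bounded and that, under both hypotheses, the generator errors are negligible relative to the signal. Then the detection threshold is $n^{-1/2}+\sqrt{\log N/N}$, and we find the limiting minimax power exactly for every such kernel. For the Gaussian and Laplacian kernels on Euclidean space, at level $\tau$ and discrepancy $\rho$, it is
$$1-(1-\tau)\exp\Big(-\rho^2\min\Big\{\frac n2,\ \frac{3eN}{8\log N}\Big\}\Big)+o(1).$$
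The lower bound uses an explicit solution of a multivariate free boundary problem, and the constant comes from a sharp inequality for Gaussian quadratic forms. We also obtain the minimax rate under general bounds on the errors of the generators' mean embeddings. In particular, with $O(n)$ calls, the rate $n^{-1/4}$ cannot be improved uniformly if validity must hold without a rate condition under the null.

**Keywords.** Adaptive sampling; conditional distribution; generative model; kernel mean embedding; minimax power.

**MSC codes.** 62G10, 62C20, 62L05

## 1 Introduction

Conditional distribution equality (CDE) testing asks whether two responses follow the same law given a shared covariate. It is used, for example, to validate a simulator or to compare two predictive models. Given $n$ independent copies of $(X,Y,Z)$, with $X,Y\in\mathbb R^{d_X}$ and $Z\in\mathbb R^{d_Z}$, the null hypothesis is
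$$H_0:\ \mathbb P_{X\mid Z}=\mathbb P_{Y\mid Z}\quad\text{almost surely}.\tag{1.1}$$
No conditional independence of $X$ and $Y$ is assumed.

Jin et al. (2026) test (1.1) by drawing a fixed number of responses from two fitted generators at each observed covariate. Under their regularity conditions, consistent generators give a valid test. When the generator errors are $o(n^{-\beta})$, a signal of size $n^{-\alpha}$ with $\alpha\le\beta$ yields nontrivial power exactly when $\alpha\le1/4$. They attribute this threshold to robustness against the dimension of $Z$.

We show that the threshold comes from two other features of their procedure. Every covariate receives the same number of draws, and no rate of generator accuracy is used under the null. With $O(n)$ calls, either feature alone forces $n^{-1/4}$ in the worst case. When both are dropped and the generators are accurate enough, the same budget detects signals of order $\sqrt{\log n/n}$, whatever the dimension of $Z$. At that scale we identify the best possible power, including its constant.

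### 1.1 Related Literature and Our Contributions

The expected conditional maximum mean discrepancy (ECMMD) appears in Huang et al. (2022) and Chatterjee et al. (2024). Generator-based CDE tests are due to Gao et al. (2026) and Jin et al. (2026). Our minimax formulation constrains only the accuracy of the fitted objects, following Balakrishnan et al. (2023); see Kania et al. (2026) for testing with black-box predictions.

The closest lower bound is that of Song et al. (2026), whose sampling model we adopt. They test which of two generators has the smaller squared ECMMD from the truth. In their most favorable class, the minimax rate for that difference is $\max\{n^{-1},N^{-1/2}\}$. This corresponds to the branch $n^{-1/2}+N^{-1/4}$ of our Theorem 2.5, and our proof of that branch adapts their idea.

Dividing a budget between many shallow looks and a few deep ones is also the subject of the biased coin literature. Chandrasekaran and Karp (2014) treat known parameters, Jamieson et al. (2016) treat unknown parameters up to logarithmic factors, and Lee and Valiant (2021) estimate a mixing proportion given a known gap. In our problem there is no gap, the effects lie in a Hilbert space, and the noise covariance is unknown and varies with the covariate.

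Three of our tools have earlier sources.

- The stopping rule uses the reverse-time martingale principle behind Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011).
- Free boundary methods in sequential testing go back to Chernoff (1961). Our solution adapts the self-similar ellipsoids that Ham (1959) found for diffusion-limited growth.
- Perturbing the weights of a Gaussian quadratic form and locating the mode of an auxiliary density is a method of Székely and Bakirov (2003).

Our main contribution is the exact minimax power for every bounded kernel when generator errors are negligible (Theorem 2.3). We then evaluate its constant for the standard kernels (Theorem 2.4) and give the rate for general generator errors (Theorem 2.5).

### 1.2 Notation

Let $\mathcal K$ be a kernel on $\mathbb R^{d_X}$ with reproducing kernel Hilbert space $\mathcal H$, norm $\|\cdot\|$ and feature map $\phi(x)=\mathcal K(x,\cdot)$. For $X\sim P$, let $\mu_P$ and $\Sigma_P$ be the mean and covariance operator of $\phi(X)$. We write $|\cdot|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$. The variables $\zeta_1,\zeta_2,\dots$ are independent standard normals. The kernel and the level $\tau\in(0,1)$ are fixed. Other parameters may depend on $n$, and limits are taken as $n\to\infty$.

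## 2 Conditional Distribution Equality Testing via Adaptive Sampling

### 2.1 Population measure and minimax power

An *instance* $I$ consists of a law of $(X,Y,Z)$ and two generators, that is, Markov kernels $Q_X(\cdot\mid z)$ and $Q_Y(\cdot\mid z)$. The generators are regarded as fixed, as they are after conditioning on a separate training sample.

Let $g_X(z),g_Y(z)$ be the mean embeddings of the true conditional laws, and $\hat g_X(z),\hat g_Y(z)$ those of the generators. The ECMMD and the generator error are
$$\rho(I)=\|g_X-g_Y\|_{L^2},\qquad \operatorname{err}(I)=\|\hat g_X-g_X\|_{L^2}+\|\hat g_Y-g_Y\|_{L^2},$$
where $L^2=L^2(\mathbb P_Z;\mathcal H)$.

A *test with budget $N$* sees the $n$ observations and makes at most $N$ calls. Each call names a generator and any point $z$, and returns a fresh draw. The choices may be randomized and may depend on everything seen so far. The test has no access to a generator's weights or input noise. Define
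$$\operatorname{Pow}=\sup_\psi\ \inf\{\mathbb E_I\psi:\ \rho(I)\ge\rho,\ \operatorname{err}(I)\le\delta_1\}.\tag{2.1}$$
The supremum is over tests with budget $N$ such that $\mathbb E_I\psi\le\tau$ whenever $H_0$ holds and $\operatorname{err}(I)\le\delta_0$. The case $\delta_0=\delta_1=0$ covers the comparison of two simulators that can be run directly.

**Assumption 2.1.** The kernel is bounded and measurable, $\mathcal H$ is separable, and $\phi$ is not constant. The kernel is scaled so that $\sup_{x,x'}\|\phi(x)-\phi(x')\|=1$.

This assumption is in force throughout. For a covariance operator $\Sigma$ with eigenvalues $\lambda_j$, put
$$\kappa(\Sigma)=\mathbb E\Big(\sum_j\lambda_j(\zeta_j^2-1)\Big)_+,\qquad \kappa_{\mathcal K}=\sup_P\kappa(\Sigma_P).\tag{2.2}$$
Up to scaling, the series in (2.2) is the usual null limit of the MMD statistic.

### 2.2 Testing procedure

*A run at one covariate.* Fix $z$. At step $t$, call both generators at $z$ and set $\xi_t=\phi(\hat X_t)-\phi(\hat Y_t)$. For $t\ge2$, let
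$$U_t=\frac1{t(t-1)}\sum_{i\ne j\le t}\langle\xi_i,\xi_j\rangle,$$
and for $t\ge3$ let $U_{t,-i}$ be the same statistic with $\xi_i$ deleted.

The run always passes step 1, and it passes step 2 with probability $(U_2)_+$. On reaching a step $t\ge3$, it passes with probability
$$\frac{(U_t)_+}{t^{-1}\sum_{i\le t}(U_{t,-i})_+},\qquad 0/0:=0.\tag{2.3}$$
This ratio is at most one because $U_t=t^{-1}\sum_iU_{t,-i}$. Apart from the initial thinning and a randomization near zero, the run continues as long as the unbiased estimate of the squared MMD is positive. Let $R\le\infty$ be the first step that is not passed.

**Lemma 2.2.** Let $\mu=\hat g_X(z)-\hat g_Y(z)$. For $t\ge2$,
$$\mathbb P(R=\infty)=\|\mu\|^2,\qquad \mathbb P(t<R<\infty)=\mathbb E(U_t)_-\le1/t.$$
Moreover, $t\,\mathbb E(U_t)_-\le2\kappa_{\mathcal K}+o(1)$ as $t\to\infty$, uniformly over the two generator laws.

*The test.* Let $T=\lceil N/\sqrt{\log N}\rceil$ and choose $m\le n$. Perform runs at $Z_1,\dots,Z_m$ in turn, and reject as soon as one of them passes step $T$. Accept if the covariates or the budget run out first. Call this test $\psi_m$. By Lemma 2.2, under $H_0$,
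$$\mathbb E_I\psi_m\le m\{\operatorname{err}(I)^2+1/T\}.\tag{2.4}$$

### 2.3 Theoretical properties

Define the effective sample size
$$n_*=\min\Big\{n,\ \frac{N}{4\kappa_{\mathcal K}\log N}\Big\}.$$
The following theorem is our main result. All proofs are in the Supplementary Material.

**Theorem 2.3.** Suppose that $N\to\infty$, $n_*\rho^2\to c\in(0,\infty)$ and $\delta_0+\delta_1=o(\rho)$. Then
$$\operatorname{Pow}\longrightarrow1-(1-\tau)e^{-c}.$$
For $m=\min\{n,\lceil3N/\log N\rceil\}$, the test $\psi_m$ has size $o(1)$ and worst-case power at least $1-e^{-c}-o(1)$. Adding an independent rejection with probability $\tau-o(1)$ attains the limit.

The converse already holds for exact generators. It places no restriction on the ratio $n/N$, and it allows tests to use the observed responses when choosing their calls. The next theorem evaluates the constant.

**Theorem 2.4.** We have $0.12<\kappa_{\mathcal K}\le1/(3e)$. The upper bound is an equality if there are triples of points whose three pairwise feature distances are arbitrarily close to one. This holds for the scaled Gaussian and Laplacian kernels on $\mathbb R^{d_X}$, for every dimension and bandwidth.

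For these kernels the supremum in (2.2) is approached by uniform laws on three distant points, whose covariance has rank two. Two-point laws give a strictly smaller value.

We now allow generator errors of any size.

**Theorem 2.5.** Let $N\ge2$, $0<\rho<1$ and
$$r=\delta_1+n^{-1/2}+\min\Big\{N^{-1/4},\ \delta_0+\sqrt{\log N/N}\Big\}.$$
Suppose that $r\to0$. Then $\operatorname{Pow}\to1$ if $\rho/r\to\infty$, and $\operatorname{Pow}\to\tau$ if $\rho/r\to0$.

**Proposition 2.6.** Restrict (2.1) to tests whose calls consist of $M\ge1$ draws from each generator at each observed covariate. If $nM^2\rho^4\to0$, the minimax power tends to $\tau$, even when $\delta_0=\delta_1=0$.

**Remark 2.7.** Unlike the test of Jin et al. (2026), $\psi_m$ needs accurate generators for its validity. Theorem 2.5 shows that every test improving uniformly on $N^{-1/4}$ must rely on a bound $\delta_0=o(N^{-1/4})$. The term $\delta_1$ shows that no budget allows uniform detection of signals much smaller than the generator error.

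Our lower bounds concern worst-case power, so the direction of the alternative may change with $n$. Our upper bounds are uniform and therefore also cover a fixed direction.

## 3 Examples

**Example 1 (standard kernels).** With the usual normalization $\mathcal K(x,x)=1$, the Gaussian and Laplacian kernels have squared feature diameter 2. Rescaling Theorems 2.3 and 2.4 gives the formula in the abstract.

Write $N=2nM$, so that $M$ is the average number of draws per generator and observation. With negligible generator errors, the minimax power increases with the budget until
$$M\sim\frac{2}{3e}\log n,$$
and further calls bring no asymptotic gain. By comparison, reaching the rate $n^{-1/2}$ requires $M\gtrsim\sqrt n$ under equal allocation, and $M\gtrsim n$ when no error bound is imposed under the null.

**Example 2 (the local alternatives of Jin et al.).** Suppose that their Assumption 2.3(b) holds under both hypotheses with a known $\beta\in(1/4,1/2)$. By Jensen's inequality it gives $\mathbb E\operatorname{err}(I)^2=o(n^{-2\beta})$, with the expectation over the training sample. Their alternatives satisfy $\rho(I)^2=cn^{-2\alpha}$.

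Apply $\psi_m$ to one evaluation fold, with $N=n$ and $m=\lceil bn^{2\beta}\rceil$ for any fixed $b>0$. By (2.4), its size tends to zero. By (S.1) and (S.2) below, its power tends to one for $\alpha<\beta$ and is at least $1-e^{-bc}-o(1)$ for $\alpha=\beta$. For $1/4<\alpha\le\beta$, their test uses more calls and, by their Theorem 2.5, has limiting power $\tau$.

## 4 Conclusion

For bounded kernels and negligible generator errors, the minimax power of CDE testing depends on the data and the budget only through $n_*$. With a linear budget, improving uniformly on $n^{-1/4}$ requires both unequal allocation and a bound on generator error under the null.

The exact constants are asymptotic, and we have not studied finite-sample performance. Only generator calls are counted, not kernel evaluations. When generator errors are comparable to the signal, we have determined the rate but not the exact power.

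## Supplementary Material

### SM1 Proof of Lemma 2.2

Let $W_t$ be the probability of passing all steps up to $t$, given $\xi_1,\dots,\xi_t$. We claim that the average of $W_t$ over permutations of its arguments is $(U_t)_+$. This is clear for $t=2$.

For $t\ge3$, $W_t$ is $W_{t-1}$ times the symmetric function (2.3). By induction, the average of $W_{t-1}$ over permutations of all $t$ arguments is the denominator of (2.3). This proves the claim.

By exchangeability, $\mathbb P(R>t)=\mathbb E(U_t)_+=\|\mu\|^2+\mathbb E(U_t)_-$. Let $\Sigma$ be the covariance of $\xi_1$, so that $\operatorname{tr}\Sigma\le1$. We have
$$U_t=\|\bar\xi_t\|^2-s_t^2/t,\qquad s_t^2=\frac1{t-1}\sum_{i\le t}\|\xi_i-\bar\xi_t\|^2.$$
Thus $\mathbb E(U_t)_-\le\operatorname{tr}\Sigma/t\le 1/t$. Letting $t\to\infty$ gives $\mathbb P(R=\infty)=\|\mu\|^2$, and the second identity follows.

For the last assertion, we first record some properties of $\kappa$. In a fixed orthonormal basis, the variable $\sum_{j,l}\Sigma_{jl}(\zeta_j\zeta_l-1_{j=l})$ is linear in $\Sigma$. It has mean zero, variance $2\|\Sigma\|_{\rm HS}^2$, and the law of the series in (2.2). Hence $\kappa$ is subadditive and continuous in the Hilbert–Schmidt norm, and it also equals the expected negative part of that series.

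Since $s_t^2$ is a bounded U-statistic, $\mathbb E|s_t^2-\operatorname{tr}\Sigma|=O(t^{-1/2})$. It follows that, for $G\sim\mathcal N(0,\Sigma)$,
$$t\,\mathbb E(U_t)_-=\mathbb E\big(\operatorname{tr}\Sigma-\|\sqrt t\,\bar\xi_t\|^2\big)_++o(1)=\mathbb E\big(\operatorname{tr}\Sigma-\|\sqrt t\mu+G\|^2\big)_++o(1).$$
To justify the second equality uniformly, approximate $(\cdot)_+$ within $\varepsilon$ by a smooth function $\chi$ vanishing on $(-\infty,-1]$. The map $x\mapsto\chi(\operatorname{tr}\Sigma-\|x\|^2)$ vanishes for $\|x\|^2\ge2$, so its third derivative is bounded in terms of $\varepsilon$ alone. Replacing the $t$ summands by Gaussian ones, one at a time, therefore costs $O_\varepsilon(t^{-1/2})$.

Anderson's (1955) inequality states that $\mathbb P(\|x+G\|\le s)\le\mathbb P(\|G\|\le s)$ for all $x$ and $s$. The last expectation is thus at most $\kappa(\Sigma)$. Finally, $\Sigma$ is the sum of the two generators' covariance operators, so $\kappa(\Sigma)\le2\kappa_{\mathcal K}$. ∎

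### SM2 Proof of Theorem 2.3: attainability

Let $R_i$ be the length of an untruncated run at $Z_i$. These variables are i.i.d. Under the alternative,
$$\mathbb P(R_i=\infty)=\|\hat g_X-\hat g_Y\|_{L^2}^2\ge(\rho-\delta_1)_+^2.$$
For $m'\le m$, put $C_{m'}=2\sum_{i\le m'}\min(R_i,T)1\{R_i<\infty\}$. If $R_i=\infty$ for some $i\le m'$ and $C_{m'}\le N-2T$, then $\psi_m$ rejects. Hence
$$\mathbb P(\psi_m\text{ accepts})\le e^{-m'(\rho-\delta_1)_+^2}+\mathbb P(C_{m'}>N-2T).\tag{S.1}$$
Summing the tail bounds of Lemma 2.2 gives, uniformly over instances,
$$\mathbb EC_{m'}\le(4\kappa_{\mathcal K}+o(1))\,m'\log N,\qquad\operatorname{Var}C_{m'}=O(m'T).\tag{S.2}$$

By Theorem 2.4, whose proof is independent of this one, the stated $m$ satisfies $n_*\le m\le2n_*$ eventually. Take $m'=\lfloor(1-\varepsilon)n_*\rfloor$. As $T=o(N)$, Chebyshev's inequality bounds (S.1) by $e^{-(1-\varepsilon)c}+o(1)$. Now let $\varepsilon\downarrow0$.

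The size bound $m(\delta_0^2+1/T)$ tends to zero. An additional independent rejection with probability $\tau-m(\delta_0^2+1/T)$ gives level $\tau$ and the asserted power. ∎

### SM3 An ellipsoidal potential

This section constructs the function that will limit the information gained per call.

Fix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with positive entries, and put $a_j=\operatorname{tr}\Lambda/\lambda_j\ge1$. Let $p$ be the density of $\mathcal N(0,\Lambda/\operatorname{tr}\Lambda)$. Define a symmetric measure on $\mathbb R^k\setminus\{0\}$ by
$$\pi(du)=2|u|^{-k-2}p(u/|u|)\,du.$$
The measure $|u|^2\pi(du)$ is invariant under dilations.

We have $\operatorname{div}\{\Lambda x\,p(x)\}=\operatorname{tr}\Lambda\,(1-|x|^2)p(x)$. Integrating over the unit ball gives $\int_{|\omega|=1}\omega^\top\Lambda\omega\,p(\omega)\,d\omega=\kappa(\Lambda)$. Therefore
$$\int_{r_1\le|u|\le r_2}u^\top\Lambda u\ \pi(du)=2\kappa(\Lambda)\log(r_2/r_1).\tag{S.3}$$

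For $A\ge e$, fix a smooth, concave, nondecreasing function $f$ with $f(L)=L$ on $[0,A]$ and $f$ constant on $[2A,\infty)$. Define
$$h(s)=-\tfrac12e^{2s}f''(e^s),\qquad\ell(u,x)=\langle u,x\rangle-\tfrac12|u|^2,$$
$$\gamma(x)=\int|u|^2h(\ell(u,x))\,\pi(du),\qquad \mathcal Dw=\tfrac12\Delta w-\tfrac12x\cdot\nabla w+w.$$
The function $h$ is smooth, nonnegative and supported in $[\log A,\log2A]$. The inequality $\ell(u,x)\ge1$ forces $1/|x|\le|u|\le2|x|$. Hence $\gamma$ is continuous and $\gamma(x)\le C|x|^2$ for some $C$. Note also that
$$(\partial_t+\tfrac12\Delta_s)\{t\,w(s/\sqrt t)\}=(\mathcal Dw)(s/\sqrt t).\tag{S.4}$$

**Lemma S.1.** For each $\varepsilon\in(0,1)$ there are constants $A,C_1,K$ and a smooth function $w_1\ge0$ with the following property. Put $w_2=C_1|x|^4$ and $w=\min(w_1,w_2)$. For every $x$ there is $i\in\{1,2\}$, with $i=2$ if $|x|\ge K$, such that
$$w(x)=w_i(x),\qquad\mathcal Dw_i(x)+\gamma(x)\le1+2\varepsilon.$$

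*Proof. Step 1: a free boundary solution.* Let
$$\Phi_s(x)=\sum_j\frac{x_j^2}{a_j+s}-1,\qquad J(s)=\tfrac12e^{s/2}\prod_j(1+s/a_j)^{-1/2},$$
$$v(x)=\int_0^\infty\Phi_s(x)_+\,J(s)\,ds.$$
Then $v\ge0$, and $v$ vanishes on the ellipsoid $E=\{\Phi_0\le0\}$, which contains the unit ball.

Outside $E$, let $\sigma(x)>0$ solve $\Phi_\sigma(x)=0$, and put $\sigma=0$ on $E$. The function $\sigma$ is locally Lipschitz, and hence so is $\nabla v=\int_0^\sigma\nabla\Phi_s\,J\,ds$.

Outside $E$, the identity $|\nabla\Phi_s|^2=-4\partial_s\Phi_s$ gives $\nabla\Phi_s\cdot\nabla\sigma=4$ at $s=\sigma$. Also, $\mathcal D\Phi_s=\sum_j(a_j+s)^{-1}-1=-2J'(s)/J(s)$. Consequently,
$$\mathcal Dv=\int_0^\sigma(\mathcal D\Phi_s)J\,ds+2J(\sigma)=2J(0)=1\quad\text{outside }E.$$
Thus $\mathcal Dv\le1$ almost everywhere.

*Step 2: behavior at infinity.* Write $x=R\omega$ with $|\omega|=1$, and let $R\to\infty$. Uniformly in $\omega$,
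$$\sigma(x)=R^2-\sum_j\frac{a_jx_j^2}{a_j+\sigma(x)}=R^2-\sum_ja_j\omega_j^2+o(1).$$
For bounded $y\ge0$, we have $\Phi_{\sigma-y}(x)=(1+o(1))y/R^2$ and
$$J(\sigma-y)=(\tfrac12+o(1))\,e^{(\sigma-y)/2}R^{-k}\prod_ja_j^{1/2}.$$
Since $\int_0^\infty ye^{-y/2}dy=4$, it follows that
$$v(x)\ge(1-o(1))\,2(2\pi)^{k/2}p(\omega)R^{-k-2}e^{R^2/2}.\tag{S.5}$$

Compare this with
$$\bar\Psi(x)=\int_{\ell(u,x)\ge1}e^{\ell(u,x)}\pi(du)=e^{R^2/2}\int_{\ell(u,x)\ge1}e^{-|u-x|^2/2}\,\pi(du).$$
On $|u-x|\le\sqrt R$, the density of $\pi$ is $(2+o(1))p(\omega)R^{-k-2}$. On the rest of the domain it is $O(R^{k+2})$, and the Gaussian factor has integral $O(e^{-R/4})$ there. So $\bar\Psi$ is asymptotic to the right side of (S.5). Choose $R_0$ such that $\bar\Psi\le(1+\varepsilon/2)v$ for $|x|\ge R_0$.

*Step 3: choice of $A$.* Take $A=\max(e,e^{R_0^2/2})$ and define the smooth nonnegative function
$$\Psi(x)=\int\{e^{\ell(u,x)}-f(e^{\ell(u,x)})\}\,\pi(du).$$
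It vanishes for $|x|\le R_0$, because $\ell\le|x|^2/2$, and it is at most $\bar\Psi$. Hence $\Psi\le(1+\varepsilon/2)v$ everywhere.

By scaling, $t\Psi(s/\sqrt t)=\int\{L-f(L)\}\pi(d\theta)$, where $L=e^{\langle\theta,s\rangle-t|\theta|^2/2}$. Since $(\partial_t+\frac12\Delta_s)L=0$, identity (S.4) gives $\mathcal D\Psi=\gamma$. Therefore $w_0=(1+\varepsilon)v-\Psi$ vanishes on $E$ and satisfies
$$w_0\ge\varepsilon v/2,\qquad\mathcal Dw_0+\gamma\le1+\varepsilon\quad\text{a.e.}$$

*Step 4: smoothing and truncation.* Let $w_1=w_0*\chi$, where $\chi$ is a mollifier of radius at most $1/2$. We first choose $C_1$ and $K$ independently of that radius.

Since $\mathcal D|x|^4=2(k+2)|x|^2-|x|^4$, every large $C_1$ gives $\mathcal Dw_2+\gamma\le0$ for $|x|^2\ge4(k+2)$. Since $w_1$ vanishes on $|x|\le1/2$, every large $C_1$ also gives $w_1\le w_2$ for $|x|^2\le4(k+2)$. Fix such a $C_1$. By (S.5), there is $K>2\sqrt{k+2}$ such that $w_1>w_2$ for $|x|\ge K$.

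Finally,
$$\mathcal Dw_1(x)=(\mathcal Dw_0)*\chi(x)-\tfrac12\int y\cdot\nabla w_0(x-y)\,\chi(y)\,dy.$$
As $\gamma$ is continuous, a sufficiently small radius gives $\mathcal Dw_1+\gamma\le1+2\varepsilon$ on $|x|\le K$. ∎

### SM4 Proof of Theorem 2.3: the converse

All generators in this section are exact. By passing to subsequences, we may assume that the same term always attains the minimum defining $n_*$.

**The case $n_*=n$.** Choose $x,x'$ with feature distance $d$ close to one. At a covariate value $z_0$ let $X=Y=x$, and at another value $z_1$ let $(X,Y)=(x,x')$. Give $z_1$ probability zero under the null and $\rho^2/d^2$ under the alternative. Use the same generators in both cases.

Conditionally on $z_1$ not being observed, everything the test sees has its null law. The type II error is therefore at least $(1-\tau)(1-\rho^2/d^2)^n$. Let $n\to\infty$ and then $d\uparrow1$.

**The case $n_*=N/(4\kappa_{\mathcal K}\log N)$.** Fix $\varepsilon\in(0,1/4)$. Choose $P$ and finitely many positive eigenvalues $\lambda_1,\dots,\lambda_k$ of $\Sigma_P$ such that $\kappa(\Lambda)\ge(1-\varepsilon)\kappa_{\mathcal K}$. Take $\pi,f,h,\gamma,w$ from Section SM3. Implied constants may depend on these choices.

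*Step 1: the prior.* Let $e_j$ be the corresponding unit eigenvectors and set $y_j(x)=\lambda_j^{-1/2}\langle\phi(x)-\mu_P,e_j\rangle$. The vector $y$ is bounded, and under $P$ it has mean zero and identity covariance.

For small $\theta\in\mathbb R^k$, let $P_\theta=(1+\langle\theta,y\rangle)P$. At a covariate with *label* $\theta$, let $(X,Y)$ have law
$$\{1+\langle\theta,y(x)-y(x')\rangle\}\,P(dx)P(dx'),$$
and let the generators be its marginals $P_\theta$ and $P_{-\theta}$. Since $\mu_{P_\theta}-\mu_P=\sum_j\theta_j\lambda_j^{1/2}e_j$, the squared MMD at that covariate is $4\theta^\top\Lambda\theta$.

Let $Z$ be uniform on $B$ points. At all other points the generators equal $P$, so calls there can be ignored. Under the null, every label is zero. Under the prior, the labels are independent with law $\{1-\nu\pi(\Theta)\}\delta_{\{0\}}+\nu\,\pi|_\Theta$, where
$$\Theta=\{N^{-1/2+\varepsilon}\le|\theta|\le N^{-\varepsilon}\},\qquad\nu=\frac{(1+\varepsilon)\rho^2}{4(1-4\varepsilon)\kappa(\Lambda)\log N}.$$
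We have
$$\nu N\to c_\varepsilon:=\frac{(1+\varepsilon)\,c\,\kappa_{\mathcal K}}{(1-4\varepsilon)\kappa(\Lambda)}.$$
For $j=0,1,2,3$, the integrals $\int_\Theta|\theta|^j\,d\pi$ are respectively
$$O(N^{1-2\varepsilon}),\quad O(N^{1/2-\varepsilon}),\quad O(\log N),\quad O(N^{-\varepsilon}).\tag{S.6}$$
In particular $\nu\pi(\Theta)\to0$, so the prior is well defined.

By (S.3), the prior mean of $\rho(I)^2$ is $(1+\varepsilon)\rho^2$. Let $B$ grow fast enough that, with probability tending to one, $\rho(I)\ge\rho$ and the observed covariates are distinct.

*Step 2: the likelihood ratio.* Fix a level-$\tau$ test $\psi$. Until Step 5, we work under the null and condition on distinct observed covariates.

The *score* of a call is $\eta=y(\hat X)$ for the first generator and $\eta=-y(\hat Y)$ for the second. Given the past, it is bounded with mean zero and identity covariance. Let $L_z^\theta$ be the product of $1+\langle\theta,\eta\rangle$ over the calls made so far at $z$. If $z=Z_i$, include the further factor $1+\langle\theta,y(X_i)-y(Y_i)\rangle$.

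The rules for choosing calls cancel from the likelihood ratio. As the labels are independent, the final likelihood ratio of the mixture to the null is
$$\mathfrak L=\prod_z\Big\{1+\nu\int_\Theta(L_z^\theta-1)\,d\pi\Big\}\ge\prod_z(1+\nu F_z),\qquad F_z=\int_\Theta\{f(L_z^\theta)-1\}\,d\pi.$$
Here $|\nu F_z|=O(N^{-2\varepsilon})$. Before the first call at $z$, the quantity $f(L_z^\theta)-1$ is linear in $\theta$, so $F_z=0$ by symmetry.

The first three derivatives of $s\mapsto f(L(1+s))$ are bounded on $|s|\le1/2$, uniformly in $L$. By (S.6), a call at $z$ changes $F_z$ by $O(N^{1/2-\varepsilon})$. The conditional mean of this change is $-D$, where
$$D=\int_\Theta|\theta|^2h(\log L_z^\theta)\,d\pi+O(N^{-\varepsilon})=O(\log N).\tag{S.7}$$

Summing over at most $N$ calls, the martingale part of $\nu\sum_zF_z$ has variance $O(N^{-2\varepsilon})$. The conditional mean increment of $F_z^2$ is $O(N^{1-2\varepsilon}\log N)$, so $\mathbb E\sum_z\nu^2F_z^2=O(N^{-2\varepsilon}\log N)$. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
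$$\log\mathfrak L\ge-\nu\sum_{\rm calls}D-o_p(1).\tag{S.8}$$

*Step 3: comparison of $D$ with $\gamma$.* Suppose that $j$ calls have been made at $z$, with score sum $S$. Define its state by $t=N^\varepsilon+j$ and $x=S/\sqrt t$. Let $\mathcal G$ be the event that, at all times and all points,
$$|S|\le\sqrt j\log N,\qquad\Big\|\sum\eta\eta^\top-jI_k\Big\|_{\rm op}\le\sqrt j\log N.$$
Enumerate the called points in order of their first call. For each point and each $j$, these sums are martingales with at most $j$ bounded increments, occurring at predictable times. Hoeffding's exponential supermartingale and a union bound give $\mathbb P(\mathcal G^c)\le CN^2e^{-(\log N)^2/C}\to0$.

On $\mathcal G$ we have $|x|\le\log N$. With $u=\theta\sqrt t$, expansion of the logarithm gives, for $\theta\in\Theta$,
$$\begin{aligned}\log L_z^\theta-\ell(u,x)&=O\big(|\theta|+N^\varepsilon|\theta|^2+|\theta|^2\sqrt t\log N+t|\theta|^3\big)\\&=O\big(N^{-\varepsilon}(1+|u|\log N+|u|^2)\big).\end{aligned}$$
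If $|u|\ge4\log N$, then $\ell(u,x)\le-|u|^2/4$, and $h$ vanishes at both $\log L_z^\theta$ and $\ell(u,x)$. Otherwise the two values of $h$ differ by $O(N^{-\varepsilon}\log^2N)$.

If $t>N^{1-\varepsilon}$, every $\theta\in\Theta$ has $|u|\ge N^{\varepsilon/2}$ and falls in the first case. Dilation invariance, (S.6) and (S.7) now give, uniformly on $\mathcal G$,
$$D\le\gamma(x)\,1\{t\le N^{1-\varepsilon}\}+o(1).\tag{S.9}$$

*Step 4: use of the potential.* Say that a call is *active* if its point has $t\le N^{1-\varepsilon}$ and the conditions defining $\mathcal G$ have not yet failed. Put $W(S,t)=t\,w(S/\sqrt t)$.

At an active call, choose $i$ as in Lemma S.1. The function $t\,w_i(S/\sqrt t)$ dominates $W$ and equals it at the current state. Taylor's formula and (S.4) give
$$\begin{aligned}\mathbb E\{W(S+\eta,t+1)-W(S,t)\mid\text{past}\}&\le\mathcal Dw_i(x)+O\big(t^{-1/2}(1+|x|)^4\big)\\&\le1+2\varepsilon-\gamma(x)+o(1).\end{aligned}$$
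The remainder is uniform because $w_1$ is used only near $|x|\le K$, $w_2$ is a quartic polynomial, $t\ge N^\varepsilon$ and $|x|\le\log N$.

Each of these increments of $W$ is $O(\sqrt t\log^4N)$. The martingale part of their sum therefore has variance $O(N^{2-\varepsilon}\log^8N)=o(N^2)$.

At each point, the active calls form an initial segment of the calls made there. Their increments telescope to a nonnegative number, because $W\ge0$ and $W(0,N^\varepsilon)=0$. It follows that
$$\sum_{\text{active calls}}\gamma(x)\le(1+2\varepsilon)N+o_p(N).\tag{S.10}$$

*Step 5: conclusion.* By (S.8)–(S.10), $\log\mathfrak L\ge-(1+2\varepsilon)c_\varepsilon-o_p(1)$ under the null. The acceptance probability under the mixture is thus
$$\mathbb E_0\{(1-\psi)\mathfrak L\}\ge(1-\tau)e^{-(1+2\varepsilon)c_\varepsilon}-o(1).$$
The prior gives mass $1-o(1)$ to the alternatives in (2.1), so the same bound holds for the worst-case type II error. Since $c_\varepsilon\to c$ as $\varepsilon\downarrow0$, the proof is complete. ∎

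### SM5 Proof of Theorem 2.4

The uniform law on two points at feature distance $d$ has the single eigenvalue $d^2/4$. Hence $\kappa_{\mathcal K}\ge\frac14\mathbb E(\zeta_1^2-1)_+=(8\pi e)^{-1/2}>0.12$.

The uniform law on an equilateral triangle of side one has eigenvalues $(1/6,1/6)$. As $(\zeta_1^2+\zeta_2^2)/2$ is standard exponential, this gives $\kappa=1/(3e)$. By continuity, approximate triangles give the same value in the limit. For the Gaussian and Laplacian kernels, three points far from one another form such triangles.

It remains to prove the upper bound, for which we need two lemmas.

**Lemma S.2.** Let $G_1,\dots,G_k$ be i.i.d. gamma variables with shape $\alpha>0$ and scale one, and let $Q=\sum_jb_jG_j$ with $b_j\ge0$. For given positive values of $\sum b_j$ and $\sum b_j^2$, the quantity $\mathbb E(Q-\mathbb EQ)_+$ has a maximizer whose nonzero entries are all equal, except possibly for one smaller entry.

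*Proof.* We first locate the mode of a gamma convolution. Let $V$ be a sum of independent gamma variables with shapes $\alpha_r$ and positive scales $b_r$, of total shape greater than 3. Its density $q$ is continuously differentiable. It is unimodal, since $V$ is self-decomposable and every self-decomposable law is unimodal (Yamazato, 1978).

Let $q_r$ be the density of $V+b_r\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Size-biasing and convolution give
$$xq(x)=\sum_r\alpha_rb_rq_r(x),\qquad b_rq_r'=q-q_r.$$
Differentiating the first identity at a mode $x_0$ yields $q(x_0)=\sum_r\alpha_r(q-q_r)(x_0)$. Every summand is nonnegative, because $q_r\le\max q$. Therefore
$$(\mathbb EV-x_0)\,q(x_0)=\sum_r\alpha_rb_r(q-q_r)(x_0)\le q(x_0)\max_rb_r.\tag{S.11}$$

Now write $\mu=\mathbb EQ$, which is fixed by the constraints. With $\mu$ held fixed,
$$\partial_{b_j}\mathbb E(Q-\mu)_+=\alpha\,g(b_j),\qquad g(b)=\mathbb P(Q+b\mathcal E>\mu).$$
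Among the maximizers, choose one that minimizes $\sum b_j^3$. If it is not of the stated form, we can relabel so that $b_1>b_2\ge b_3>0$, with $b_1$ a largest entry.

Regard these three numbers as the roots of a monic cubic. Decrease their product $s$ slightly, keeping the other coefficients fixed. The roots become distinct and remain positive. Both constraints are preserved, and $\sum b_j^3$ strictly decreases. Since $db_r/ds=\prod_{r'\ne r}(b_r-b_{r'})^{-1}$, along this path
$$\frac d{ds}\mathbb E(Q-\mu)_+=\alpha\,g[b_1,b_2,b_3]=-\alpha\,q'(\mu).$$
Here the brackets denote a divided difference, and $q$ is the density of $V=Q+\sum_{r\le3}b_r\mathcal E_r$ with independent exponentials $\mathcal E_r$. The last equality follows from Laplace transforms, because the second divided difference of $b\mapsto(1+bz)^{-1}$ is $z^2\prod_{r\le3}(1+b_rz)^{-1}$.

For a small displacement, (S.11) places the mode of $V$ at or above $\mu+b_1+b_2+b_3-\max_jb_j>\mu$. Hence $q'(\mu)\ge0$, and the displacement does not lower the objective. This contradicts the choice of the maximizer. ∎

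**Lemma S.3.** If $w_j\ge0$, $\sum_jw_j=1$ and $s=\sum_jw_j^2$, then
$$\mathbb E\Big(\sum_jw_j\zeta_j^2-1\Big)_+\le\frac2{3e}(1+s).$$

*Proof.* By continuity, it suffices to treat finitely many weights.

*Case $s\le1/2$.* Write each $\zeta_j^2/2$ as a sum of $L$ independent gamma variables of shape $1/(2L)$, and apply Lemma S.2. The resulting maximizer has mean 1 and variance $2s$. Its equal scales carry at least half of the mean, so they are at most $4s$. The exceptional summand therefore tends to zero in $L^2$ as $L\to\infty$.

Thus the left side is bounded by its value for a gamma law with mean 1 and shape $a=1/(2s)\ge1$. That value is $a^{a-1}e^{-a}/\Gamma(a)$. Dividing it by $1+s$ gives
$$\frac{2a^ae^{-a}}{(2a+1)\Gamma(a)},$$
which equals $2/(3e)$ at $a=1$. For $a\ge1$, the standard digamma bound shows that its logarithmic derivative satisfies
$$\log a-\frac{\Gamma'(a)}{\Gamma(a)}-\frac2{2a+1}\le\frac1{2a}+\frac1{12a^2}-\frac2{3a}<0.$$

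*Case $s>1/2$.* Apply Lemma S.2 with $\alpha=1/2$. The largest weight exceeds $1/2$ and cannot be repeated. We may therefore take $w=((1+d)/2,(1-d)/2)$, with $s=(1+d^2)/2$.

In polar coordinates the quadratic form is $(1+d\cos\vartheta)\mathcal E$, with $\vartheta$ uniform. Using $\mathbb E(u\mathcal E-1)_+=ue^{-1/u}$ and symmetry, the left side equals $e^{-1}\mathbb EH(d|\cos\vartheta|)$, where
$$2H(y)=(1+y)e^{y/(1+y)}+(1-y)e^{-y/(1-y)},\qquad0\le y<1.$$
Apply $e^x\le1+x+x^2/2+x^3/5$ on $[0,1/2]$ and $e^{-x}\le(1+x+x^2/2)^{-1}$ on $[0,\infty)$. With $z=1-y$, these give
$$\begin{aligned}2H(y)-2&\le y^2\Big\{\frac1{2(1+y)}+\frac y{5(1+y)^2}+\frac1{1+z^2}\Big\}\\&\le y^2\Big\{\frac{1+z}4+\frac1{20}+1-\frac{z^2}2\Big\}\le y^2\Big(\frac{13}{10}+\frac1{32}\Big)\le\frac43y^2.\end{aligned}$$
Hence $\mathbb EH(d|\cos\vartheta|)\le1+d^2/3=\frac23(1+s)$. ∎

To finish the proof of Theorem 2.4, let $V,V'$ be independent copies of $\phi(X)-\mu_P$. Put $t=\operatorname{tr}\Sigma_P$, which we may assume positive, and $s=\operatorname{tr}\Sigma_P^2/t^2$. Since $\|V-V'\|\le1$,
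$$2t=\mathbb E\|V-V'\|^2\ge\mathbb E\|V-V'\|^4=\mathbb E(\|V\|^2+\|V'\|^2)^2+4\operatorname{tr}\Sigma_P^2\ge4t^2(1+s).$$
So $t(1+s)\le1/2$. Lemma S.3 with $w_j=\lambda_j/t$ now gives $\kappa(\Sigma_P)\le1/(3e)$. ∎

### SM6 Proofs of Theorem 2.5 and Proposition 2.6

**Attainability.** Suppose that $\rho/r\to\infty$. By passing to subsequences, we may assume that the same term always attains the minimum in $r$.

If it is the second term, use $\psi_m$ with $m=\lceil1/(\rho r)\rceil$. Then $mr^2\to0$ and $m\rho^2\to\infty$. In particular, $m\le n$ eventually, $m\delta_0^2\to0$ and $m\log N=o(N)$. By (2.4), (S.1), (S.2) and Markov's inequality, both error probabilities tend to zero.

If it is the first term, put $m=\min\{n,\lfloor N/2\rfloor\}$ and $M=\lfloor N/(2m)\rfloor$, so that $mM\ge N/4$. Let $\bar\xi_i$ be the average of $M$ generated feature differences at $Z_i$. Use the summand of Jin et al. (2026),
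$$S_i=\langle\phi(X_i)-\phi(Y_i),\bar\xi_i\rangle,$$
and reject if $\sum_{i\le m}S_i>(\tau^{-1}\sum_{i\le m}\|\bar\xi_i\|^2)^{1/2}$.

Under $H_0$, given the covariates and generated draws, the $S_i$ are independent and centered, with $|S_i|\le\|\bar\xi_i\|$. Chebyshev's inequality gives level $\tau$ for arbitrary generators.

Under an alternative with $\rho'=\rho(I)\ge\rho$, we eventually have $\mathbb ES_i\ge\rho'^2/2$ and
$$\mathbb ES_i^2\le\mathbb E\|\bar\xi_i\|^2\le q:=4\rho'^2+1/M.$$
Both the fluctuation of the sum and the threshold are $O_p(\sqrt{mq})$. Since $m\rho^2\to\infty$ and $mM\rho^4\to\infty$, we have $m\rho'^2/\sqrt{mq}\to\infty$ uniformly. The power tends to one.

**Lower bounds.** Suppose that $\rho/r\to0$. Along subsequences, $\rho$ is of smaller order than one of
$$n^{-1/2},\qquad\sqrt{\log N/N},\qquad\delta_1,\qquad\min(\delta_0,N^{-1/4}).$$
In the first two cases $n_*\rho^2\to0$. The conclusion then follows from Theorem 2.3 with exact generators and $c\downarrow0$, by monotonicity of (2.1).

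For the other cases, choose two responses at feature distance $d>0$ and code them as $\pm1$. Let $P_\theta$ now denote the law on them with mean $\theta$, and put $\theta=2\rho/d$. Let $Z$ be uniform on $B$ points carrying independent uniform signs $s_z$.

With $B\gg n^2$, we may condition on distinct observed covariates at a total variation cost $o(1)$. The response $Y$ and its generator always have law $P_0$, independently of everything else. Under the null $X\mid Z\sim P_0$, and under the alternative $X\mid Z=z\sim P_{\theta s_z}$. Each alternative has $\rho(I)=\rho$. After averaging over the signs, the observations have their null law.

If $\rho=o(\delta_1)$, let the $X$-generator be $P_0$ under both hypotheses. Its error under the alternative is $\rho\le\delta_1$, and the two mixtures coincide.

If $\rho=o(\min(\delta_0,N^{-1/4}))$, let the $X$-generator be $P_{\theta s_z}$ under both hypotheses. Its error is $\rho\le\delta_0$ under the null and zero under the alternative. For a given history, the posterior log-odds of $s_z$ under the two mixtures differ only through the observed response at $z$, and hence by at most $\log\{(1+\theta)/(1-\theta)\}$.

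For $\theta\le1/2$, the posterior means of $s_z$ then differ by at most $2\theta$. The conditional means of the next draw differ by at most $2\theta^2$, so its conditional Kullback–Leibler divergence is at most $4\theta^4/(1-\theta^2)$. By the chain rule, the total divergence is $O(N\rho^4)\to0$. Pinsker's inequality completes the proof of Theorem 2.5. ∎

**Proof of Proposition 2.6.** Use the same laws for the observations, now with exact generators under both hypotheses. Given distinct covariates, the informative data form $n$ independent blocks of $M+1$ binary values. For independent uniform signs $s,s'$, the likelihood ratio of one block has null second moment
$$\mathbb E(1+\theta^2ss')^{M+1}\le\cosh\{(M+1)\theta^2\}\le\exp\{(M+1)^2\theta^4/2\}.$$
The total $\chi^2$ divergence therefore tends to zero when $nM^2\rho^4\to0$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

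Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chandrasekaran, K. and Karp, R. (2014). Finding a most biased coin with fewest flips. *COLT*.

Chatterjee, A., Niu, Z. and Bhattacharya, B. B. (2024). A kernel-based conditional two-sample test using nearest neighbors. Preprint.

Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. *Proc. Fourth Berkeley Symp.* 1, 79–91.

Gao, H., Huang, L., Yang, Y. and Shao, X. (2026). Testing equality of conditional distributions via generative models. arXiv:2606.06930.

Ham, F. S. (1959). Shape-preserving solutions of the time-dependent diffusion equation. *Quart. Appl. Math.* 17, 137–145.

Huang, Z., Lam, H. and Zhang, H. (2022). Evaluating aleatoric uncertainty via conditional generative models. Preprint.

Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

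Jin, Z., Zhang, Y., Yang, Y. and Shao, X. (2026). Testing conditional distribution equality using generative models. arXiv:2610.20447.

Kania, L., Chakraborty, A., Kennedy, E., Wasserman, L. and Balakrishnan, S. (2026). Optimal inference with black-box predictions. arXiv:2608.10155.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* 38. arXiv:0907.4018.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

Song, Y., Ma, X., Yang, Y. and Shao, X. (2026). Comparing and ranking conditional generative models via expected conditional maximum mean discrepancy. arXiv:2612.17659.

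Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 523–531.
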